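\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,enumitem}
\usepackage[margin=1.1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Neff}{N_{\mathrm{eff}}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}
\title{A Cube-Root Law for Zeroth-Order Distributed Optimization\\ with Time-Varying Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the trade-off between convergence rate and sampling cost per iteration in distributed zeroth-order optimization when the objectives change over time. There are $N$ agents on a graph of diameter $\tau$, and each evaluates its smooth local objective at $q\ge2$ points per round. The local objectives may be nonconvex, and their average is convex. For a sufficiently large budget $V$ on the local gradient variation and a sufficiently long horizon, the minimax regret on the unit ball of $\R^d$ is
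\[
\Theta\Big(\tau\sqrt{\big(\tau+d/(qN^{1/3})\big)V}\Big)
\]
on every connected graph. Thus $N$ agents are worth only $N^{1/3}$ parallel samplers. More generally, if the global objective has variation $V$ and the differences between agents have variation $W$, the effective number of agents is $(NV/W)^{1/3}$, truncated to $[1,N]$. This refinement is tight when the diameter is bounded or $W\ge V/2$. Our algorithm staggers the measurements of random teams of agents and needs no knowledge of $V$, $W$ or the horizon. Our lower bound covers all randomized algorithms with exact function values and unrestricted messages.
\end{abstract}

\section{Introduction}
Suppose that $N$ agents, linked by a communication graph, repeatedly choose decisions from a convex set $\X\subset\R^d$. The cost of a decision in round $t$ is
\begin{equation}\label{eq:f}
f_t(x)=\frac1N\sum_{i=1}^N f_{i,t}(x).
\end{equation}
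The function $f_{i,t}$ belongs to agent $i$, which can evaluate it at $q$ points during round $t$ and has no access to its gradient. We ask how the best achievable performance depends on the sampling cost $q$ and on the network.

For objectives that are fixed in time, Tang, Zhang and Li~\cite{tang} identified a tension between these quantities. The 2-point estimator is cheap, but it stays noisy because local gradients do not vanish at a global solution. The $2d$-point estimator is accurate but expensive. Mu, Tang, Song and Li~\cite{mu}, whose paper is our starting point, combined gradient tracking with variance reduction in the style of PAGE~\cite{page}. They reach $\E\|\nabla f\|^2\le\epsilon$ with $\mathcal O(d/\epsilon)$ queries per agent and a constant expected number of queries per iteration. Composite finite sums are treated in~\cite{zhang}, and a lower bound of order $d/\epsilon$ for one function in high dimension is proved in~\cite{xia}. With fixed objectives, however, a small $q$ never raises the total query cost, since an agent can spread one $2d$-point estimate over many rounds. The budget per iteration becomes a real constraint when the objectives change, because the pieces of that estimate then belong to different functions.

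For changing objectives, the standard model is online optimization with multi-point feedback~\cite{adx}. One agent with two evaluations has worst-case regret $\Theta(\sqrt{dT})$ after $T$ rounds~\cite{duchi,shamir}, and collaboration gives a linear speedup in high dimension~\cite{patel}. These bounds do not improve when the objectives change slowly. The benefit of slow change is measured by the \emph{gradient variation} $V$, which is zero for fixed objectives. With gradients, regret $\mathcal O(\sqrt V)$ is achievable~\cite{chiang12,rs}, and $\mathcal O(\tau^{3/2}\sqrt V)$ under a delay $\tau$~\cite{hsieh}. With two function values, Chiang, Lee and Lu~\cite{chiang13} obtained $\tilde{\mathcal O}(d^2\sqrt V)$ from a variance-reduced coordinate estimator, and Yu, Yan and Zhao~\cite{yu} improved this to $\tilde{\mathcal O}(d^{3/2}\sqrt V)$. Both of these results concern one agent. We know of no earlier result that determines how much a network helps.

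\begin{table}[t]
\centering\small
\caption{Leading Regret Terms and Sampling Costs per Round}\label{tab}
\smallskip
\begin{tabular}{llcc}
\toprule
setting & reference & sampling cost & regret\\
\midrule
one agent & \cite{chiang12} & gradient & $\mathcal O(\sqrt V)$\\
delay $\tau$ & \cite{hsieh} & gradient & $\mathcal O(\tau^{3/2}\sqrt V)$\\
\midrule
one agent & \cite{duchi,shamir} & $2$ & $\Theta(\sqrt{dT})$\\
one agent & \cite{chiang13} & $2$ & $\tilde{\mathcal O}(d^2\sqrt V)$\\
one agent & \cite{yu} & $2$ & $\tilde{\mathcal O}(d^{3/2}\sqrt V)$\\
\midrule
any connected graph & \textbf{this paper} & any $q\ge2$ &
$\Theta\big(\tau\sqrt{(\tau+d/(qN^{1/3}))V}\big)$\\
\bottomrule
\end{tabular}

\smallskip
{\footnotesize Additive terms independent of $V$ and $T$ are omitted. Ours is given in Theorem~\ref{thm:upper}.}
\end{table}

In this paper we answer that question with matching upper and lower bounds (Table~\ref{tab}). The network makes $Nq$ queries per round, yet the dimension is divided only by $qN^{1/3}$. The cause is a conflict that arises only with several agents and incomplete gradient information. To cancel their differences exactly, the agents must measure a direction in the same round. To average over changes of the global objective, they must measure it in different rounds. We show that the best compromise uses
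\begin{equation}\label{eq:neff}
\Neff=\max\Big\{1,\ \min\big\{N,\ (NV/W)^{1/3}\big\}\Big\}
\end{equation}
teams, where $V$ and $W$ bound the variation of the global objective and of the differences between agents. For $W=0$ we set $\Neff=N$.

The main new ingredients are a staggered estimator that attains this compromise and a hard instance which shows that it cannot be improved. Several other ingredients are borrowed. Random division of coordinates among workers appears in~\cite{permk}, and folding a randomly shifted grid is a device from numerical integration~\cite{hick}. Our correction step is a form of optimism~\cite{chiang12,rs} in which, as in~\cite{hsieh}, the prediction has a larger step-size than the update. We also use smoothed potentials~\cite{alst}, interleaved copies to handle delay~\cite{wo}, Gaussian linear losses for zeroth-order lower bounds~\cite{duchi}, and the placement of losses on distant agents~\cite{wan}.

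\medskip\noindent
\textbf{Notations:} We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean or spectral norm. For $H\succeq0$, put $\ip{x}{x'}_H=x^{\top}Hx'$ and $\|x\|_H^2=\ip{x}{x}_H$. In bounds, $C$ and $c$ denote positive universal constants that may change from line to line.

\section{Formulation and Preliminaries}
\subsection{Problem Formulation}
The agents are the vertices of a connected undirected graph. In round $t$, agent $i$ simultaneously chooses $q\ge2$ points $x_{i,t}^1,\dots,x_{i,t}^q\in\X$ and observes the exact values of $f_{i,t}$ there. It then exchanges arbitrary messages with its neighbors. An observation of agent $i'$ can therefore influence agent $i$ after
\[
\tau_{ii'}=\max\{1,\operatorname{dist}(i,i')\}
\]
rounds. We put $\tau=\max_{i,i'}\tau_{ii'}$, which is the diameter when $N\ge2$. The agents know the graph and share a random seed. Distributing the seed would take only $\tau$ initial rounds.

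Every query is charged at the global objective, so the regret of agent $i$ is
\[
\Reg_i(T)=\sum_{t=1}^T\frac1q\sum_{a=1}^q f_t(x_{i,t}^a)-\min_{x\in\X}\sum_{t=1}^Tf_t(x).
\]

\begin{assumption}\label{as:smooth}
The set $\X$ is compact and convex, has nonempty interior and diameter $D$, and contains $0$. The functions $f_{i,t}$ are fixed before play begins. On $\X$, each gradient $\nabla f_{i,t}$ is $L$-Lipschitz and has norm at most $G$, and each average $f_t$ is convex.
\end{assumption}

For a sequence of functions $\phi=(\phi_t)$, define
$\mathcal V(\phi)=\sum_{t=2}^T\sup_{x\in\X}\|\nabla\phi_t(x)-\nabla\phi_{t-1}(x)\|^2$.
The global, disagreement and local variations are, respectively,
\[
V_T=\mathcal V(f),\qquad W_T=\frac1N\sum_i\mathcal V(f_i-f),\qquad V_T^{\rm loc}=\frac1N\sum_i\mathcal V(f_i).
\]
Convexity of the squared norm gives
\begin{equation}\label{eq:compare}
V_T\le V_T^{\rm loc},\qquad W_T\le4V_T^{\rm loc},\qquad V_T^{\rm loc}\le2(V_T+W_T).
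\end{equation}

\begin{assumption}\label{as:var}
$V_T\le V$ and $W_T\le W$, where $V>0$ and $W\ge0$.
\end{assumption}

Differences between agents that stay constant in time contribute nothing to $W_T$, however large they are.

\subsection{Preliminaries on Gradient Estimators and Smoothed Potentials}
Given a base point $y$, an orthonormal basis $e_1,\dots,e_d$ and a radius $u$, the forward-difference version of the $2d$-point estimator is
\begin{equation}\label{eq:g}
g_{i,t}=\sum_{l=1}^d\frac{f_{i,t}(y+ue_l)-f_{i,t}(y)}{u}\,e_l .
\end{equation}
Smoothness gives $\|g_{i,t}-\nabla f_{i,t}(y)\|\le uL\sqrt d/2$. An agent can obtain only $q-1$ coordinates of $g_{i,t}$ before its function changes. We write
\[
\bar g_t=\frac1N\sum_ig_{i,t},\qquad b_{i,t}=g_{i,t}-\bar g_t .
\]

Our base points come from a smoothed potential. Let $Z\in\R^d$ have density proportional to $e^{-\|z\|/A}$, where $A>0$. For $\eta>0$, set
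\[
\Phi_\eta(\theta)=\E\max_{x\in\X}\Big\{\ip{\theta+Z}{x}-\frac{\|x\|^2}{2\eta}\Big\}.
\]

\begin{lemma}\label{lem:pot}
The function $\Phi_\eta$ is $C^2$. With $y=\nabla\Phi_\eta(\theta)$ and $H=\nabla^2\Phi_\eta(\theta)$, the following hold.
\begin{enumerate}[label=(\roman*),nosep]
\item $y\in\operatorname{int}\X$ and $0\preceq H\preceq\eta I$.
\item If $\|z\|\le A$, then $y-Hz\in\X$ and $\Phi_\eta(\theta-z)\le\Phi_\eta(\theta)-\ip{y}{z}+\|z\|_H^2$.
\item $\Phi_\eta(\theta)$ is nondecreasing in $\eta$, $\Phi_\eta(0)\le dAD$, and $\Phi_\eta(\theta)\ge\ip{\theta}{x}-D^2/(2\eta)$ for all $x\in\X$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:pot}.\end{proof}

\section{Our Algorithm}
We first describe the idea for $\tau=1$. An agent needs $n\approx d/q$ rounds to measure every coordinate once. Divide the agents into $m$ random teams, and let the teams visit each coordinate one after another. Rapid changes of the global gradient are then averaged over $m$ rounds and contribute $nV/m$ to the variance. Meanwhile the differences between agents drift for $m$ rounds and cancel only on average, which contributes $nm^2W/N$. The two terms balance at $m=(NV/W)^{1/3}$.

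Slow changes of the global gradient are not averaged away by the teams. They are predictable, however. We reserve some rounds for a move against the predicted gradient, weighted so that the loss saved pays for this remaining variance.

We now give the details. Set
\[
n=\max\Big\{2,\ \tau,\ \Big\lceil\frac d{q-1}\Big\rceil\Big\},\quad
M=\min\Big\{N,\Big\lfloor\frac n\tau\Big\rfloor\Big\},\quad
A=1000n^2G,\quad U=16n^3G^2 .
\]
Note that $n\le2(\tau+d/q)$. Time is divided into \emph{epochs} of $3n$ rounds, and each epoch into $n$ \emph{frames} of three consecutive rounds. Within an epoch we number the rounds $1,\dots,3n$. The base point, the basis, the radius and the number of teams $m\in[M]$ stay fixed during the epoch. We split the basis into $n$ possibly empty blocks of size at most $q-1$, and write $P_c$ for the orthogonal projector onto block $c$.

\medskip\noindent\textbf{The schedule.} In each epoch the agents draw the following objects, independently and uniformly, from the shared seed:
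\begin{itemize}[nosep]
\item for every frame, a bijection between its rounds and the roles \emph{sweep}, \emph{probe} and \emph{correction};
\item for every frame $r$, a block $c_r\in[n]$;
\item a shift $R\in\mathbb Z_n$;
\item a permutation $\pi$ of $[N]$, which puts agent $i$ in team $\sigma_i=\pi(i)\bmod m\in\{0,\dots,m-1\}$.
\end{itemize}
Arrange the frames on a cycle, with the odd frames in increasing order followed by the even frames in decreasing order: $1,3,5,\dots,6,4,2$. Neighbors on this cycle are at most two frames apart in time. For $r\in\mathbb Z_n$, let $t(r)$ be the sweep round of the frame in position $r$.

\medskip\noindent\textbf{The staggered estimator.} Agent $i$ measures block $c$ in round $t(c+R+\tau\sigma_i)$. This assigns it exactly one block per sweep round. The estimate of $\sum_t\bar g_t$ is
\begin{equation}\label{eq:S}
S=\frac{3n}{N}\sum_{i=1}^N\sum_{c=1}^nP_c\,g_{i,\,t(c+R+\tau\sigma_i)} .
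\end{equation}

\noindent\textbf{The correction.} Define
\[
\alpha_t=\frac{3n}N\,\#\{i:t(R+\tau\sigma_i)=t\},\qquad Q_{st}=\E[\alpha_s\alpha_t],\qquad \beta=\frac{12n}{m},
\]
\[
B_{ts}=2Q_{st}\ind{s\le t-\tau}+4\beta\,\ind{s=t-\tau}.
\]
The matrices $Q$ and $B$ depend only on $N,n,m,\tau$. Let $s_r$ be the probe round of frame $r$. In that round all agents measure block $c_r$, so everyone knows $P_{c_r}\bar g_{s_r}$ by round $s_r+\tau$. For a correction round $t$, put
\begin{equation}\label{eq:z}
z_t=\sum_{r:\,s_r\le t-\tau}\frac{nB_{ts_r}}{p_{s_rt}}\,P_{c_r}\bar g_{s_r},
\end{equation}
and put $z_t=0$ in all other rounds. Here $p_{st}$ is the probability that $s$ is a probe round and $t$ is a correction round. For $s\ne t$, it equals $1/6$ within a frame and $1/9$ across frames.

\medskip\noindent\textbf{Measuring the variation.} When consecutive probes use the same block, their difference reveals how fast the objectives change. Set
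\begin{equation}\label{eq:hat}
\hat v=n^2\sum_{r<n}\ind{c_r=c_{r+1}}\,\|P_{c_r}(\bar g_{s_{r+1}}-\bar g_{s_r})\|^2 .
\end{equation}
Define $\hat w$ by the same formula with $b_i$ in place of $\bar g$, averaged over $i$. Finally, for real $m\ge1$, let
\[
\Gamma_m(v,w)=\frac vm+\ind{m>1}\frac{m^2w}{N}.
\]

The agents forward all observations through the graph and run two independent copies of Algorithm~\ref{alg}, one on the odd epochs and one on the even epochs. Since $3n\ge\tau$, all data from a copy's previous epoch have reached every agent when its next epoch starts. The agents therefore hold the same state. Choices such as the eigenbasis are made by a common deterministic rule.

\begin{algorithm}[ht]
\caption{Staggered Zeroth-Order Method with Corrections (one copy)}\label{alg}
Initialize $\theta_1=0$ and $\hat V_1=\hat W_1=U$. For epochs $j=1,2,\dots$:
\begin{enumerate}[itemsep=1pt]
\item Set $m_j=\max\big\{1,\big\lfloor\min\{M,(N\hat V_j/\hat W_j)^{1/3}\}\big\rfloor\big\}$ and
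\[
\eta_j=\min\bigg\{\frac1{21000Ln^2},\ \frac{D}{\sqrt{n\tau^2(2MU+\sum_{j'<j}\gamma_{j'})}}\bigg\}.
\]
\item Compute $y=\nabla\Phi_{\eta_j}(\theta_j)$, $H=\nabla^2\Phi_{\eta_j}(\theta_j)$, and an orthonormal eigenbasis $(e_l)$ of $H$. Choose $0<u\le\min\{D,G/(L\sqrt d)\}/(nj^2)$ with $y+ue_l\in\X$ for all $l$.
\item Draw the schedule with $m=m_j$. In sweep and probe rounds, query $y$ and the points $y+ue_l$ of the assigned block, placing unused queries at $y$. In correction rounds, place all queries at $y-Hz_t$.
\item Form $S_j,\hat v_j,\hat w_j$ by~\eqref{eq:S} and~\eqref{eq:hat}. Set $\gamma_j=\Gamma_{m_j}(\hat v_j,\hat w_j)$ and
\[
\theta_{j+1}=\theta_j-S_j,\qquad \hat V_{j+1}=\hat V_j+\hat v_j,\qquad \hat W_{j+1}=\hat W_j+\hat w_j .
\]
\end{enumerate}
\end{algorithm}

\section{Convergence Results}
We state the upper and lower bounds here and prove them in Section~\ref{sec:analysis}. Recall the effective number of agents $\Neff$ from~\eqref{eq:neff}.

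\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:smooth} and~\ref{as:var}, the method above makes only feasible queries. For every agent $i$ and every $T$,
\[
\E\,\Reg_i(T)\le C\,D\tau\sqrt{\Big(\tau+\frac d{q\Neff}\Big)V}+CR_0,
\qquad R_0=\Big(\tau+\frac dq\Big)^2\big(LD^2+(d+\tau)GD\big).
\]
The method does not use $T$, $V$ or $W$.
\end{theorem}

For the lower bound, let $\tau_*$ be the largest integer $r$ such that some agent $o$ satisfies
\begin{equation}\label{eq:taustar}
\#\{i:\tau_{oi}<r\}\le N\min\{1/2,\ W/V\}.
\end{equation}
We always have $1\le\tau_*\le\tau$. If $W\ge V/2$, then $\tau_*\ge\tau/2$. Indeed, for $r=\lceil\tau/2\rceil$ the sets in~\eqref{eq:taustar} around the two ends of a diameter are disjoint.

\begin{theorem}\label{thm:lower}
Fix any connected graph, $q\ge2$, $G,V>0$ and $W\ge0$. Let $\X$ be the centered Euclidean ball of diameter $D$, and suppose that
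\begin{equation}\label{eq:T}
T\ge C\big(d+\tau+N\tau^2V/G^2\big)\ln(2NT).
\end{equation}
For every randomized algorithm, even one that knows $T,V,W$, there are linear objectives satisfying Assumptions~\ref{as:smooth} and~\ref{as:var} and an agent $o$ such that
\[
\E\,\Reg_o(T)\ge c\,D\tau_*\sqrt{\Big(\tau_*+\frac d{q\Neff}\Big)V}.
\]
\end{theorem}

The leading terms of the two theorems match on every graph when $W\ge V/2$. They match for all $V,W$ when the diameter is bounded, as in a complete graph or a star. For the usual local measure of variation we obtain the following law.

\begin{corollary}\label{cor}
Let $\X$ be the centered ball of diameter $D$, let $V\ge R_0^2/D^2$, and let $T$ satisfy~\eqref{eq:T}. On every connected graph, over objectives satisfying Assumption~\ref{as:smooth},
\[
\inf_{\text{\rm algorithms}}\ \sup_{V_T^{\rm loc}\le V}\ \max_i\ \E\,\Reg_i(T)
=\Theta\bigg(D\tau\sqrt{\Big(\tau+\frac{d}{qN^{1/3}}\Big)V}\bigg),
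\]
with universal constants.
\end{corollary}
\begin{proof}
By~\eqref{eq:compare}, we may apply Theorem~\ref{thm:upper} with budgets $(V,4V)$ and Theorem~\ref{thm:lower} with budgets $(V/4,V/4)$.
\end{proof}

These results have three consequences for the sampling trade-off.

1) \emph{Samples needed to match gradients.} With $q=d+1$ an agent obtains its whole gradient, and the regret in Corollary~\ref{cor} is $\Theta(D\tau^{3/2}\sqrt V)$. The same order is achievable if and only if $q=\Omega(d/(\tau N^{1/3}))$. On a complete graph, two evaluations per round suffice only when $N=\Omega(d^3)$, whereas counting queries would suggest $N\approx d$.

2) \emph{When collaboration helps.} Suppose that the diameter is bounded and $d/q\ge N$. The speedup is linear if and only if $W=\mathcal O(V/N^2)$. It is bounded by a constant if and only if $W=\Omega(NV)$. The persistent local gradients studied in~\cite{tang,mu} thus have no effect on the leading term. What limits collaboration is the speed at which their differences change.

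3) \emph{Number of rounds.} If every local gradient changes by at most $\delta$ per round, the expected average regret is at most $\epsilon$ after
$\mathcal O\big(D^2\delta^2\tau^2(\tau+d/(qN^{1/3}))/\epsilon^2+R_0/\epsilon\big)$ rounds.

\begin{remark}
No gradient estimator has a variance small enough to give Theorem~\ref{thm:upper} by itself. Let $d\ge8q$ and cut time into windows of $\ell=\lfloor d/(2q)\rfloor$ rounds. In each window, let every local gradient be a fresh standard Gaussian vector multiplied by a tent function of height one. At least $d/2$ dimensions of each vector remain unobserved. Each window then adds $\Omega(\ell^2d/N)$ to the mean squared error of any estimate of $\sum_t\nabla f_t$, and only $\mathcal O(d/(N\ell))$ to $\E V_T$. The ratio is of order $(d/q)^3$. This is why we need correction rounds.
\end{remark}

\section{Theoretical Analysis}\label{sec:analysis}
\subsection{Bounding and Canceling the Second Moment}
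Fix one epoch and condition on the earlier epochs of the same copy. The objectives were fixed in advance, so all vectors $g_{i,t}$ of this epoch, observed or not, are now deterministic. They have norm at most $2G$ by the choice of $u$. Expectations in this subsection are over the schedule. Put
\[
v=\sum_{t=2}^{3n}\|\bar g_t-\bar g_{t-1}\|^2,\qquad
w=\frac1N\sum_i\sum_{t=2}^{3n}\|b_{i,t}-b_{i,t-1}\|^2 .
\]
The first lemma shows the two opposite effects of the number of teams. Recall that $\beta=12n/m$.

\begin{lemma}\label{lem:S}
We have $\|S\|\le A$, $\E S=\sum_t\bar g_t$, and
\[
\E\|S\|_H^2\le\beta\sum_t\|\bar g_t\|_H^2+2\sum_{s\le t-\tau}Q_{st}\ip{\bar g_s}{\bar g_t}_H
+288\,\ind{m>1}\,\eta n\tau^2\frac{m^2w}{N}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:S}.\end{proof}

The correction rounds cancel the first two terms, up to a multiple of $v$.

\begin{lemma}\label{lem:cancel}
We have $\|z_t\|\le A$ for all $t$, and
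\[
\E\Big[\|S\|_H^2-\sum_t\ip{\bar g_t}{Hz_t}+\frac L2\sum_t\|Hz_t\|^2\Big]\le288\,\eta n\tau^2\,\Gamma_m(v,w).
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:cancel}.\end{proof}

The last lemma shows that the algorithm learns the right number of teams.

\begin{lemma}\label{lem:tune}
In each epoch, $0\le\hat v,\hat w\le U$, $v/90\le\E\hat v\le10v$, and $w/90\le\E\hat w\le10w$. Moreover, in every run, for all $J$ and all real $\bar m\in[1,M]$,
\[
\sum_{j\le J}\gamma_j\le8\,\Gamma_{\bar m}(\hat V_{J+1},\hat W_{J+1}).
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:tune}.\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
Feasibility follows from Lemmas~\ref{lem:pot} and~\ref{lem:cancel}. Let $x^*$ minimize $\sum_{t\le T}f_t$; this point is deterministic. An incomplete final epoch costs at most $3nGD$. It is therefore enough to bound the regret against $x^*$ over the $J\ge1$ complete epochs of one copy.

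In epoch $j$, put $x_t=y-Hz_t$. Every query in round $t$ is within distance $u$ of $x_t$. Convexity, smoothness and~\eqref{eq:g} show that each query point $x$ satisfies
\[
f_t(x)-f_t(x^*)\le\ip{\bar g_t}{x_t-x^*}+\frac L2\|Hz_t\|^2+Gu+\frac{uL\sqrt d}{2}D .
\]
The last two terms sum to at most $5GD/j^2$ over the epoch. In conditional expectation we may replace $\sum_t\ip{\bar g_t}{y-x^*}$ by $\ip{S_j}{y-x^*}$. Lemma~\ref{lem:pot}(ii) gives
\[
\ip{S_j}{y}\le\Phi_{\eta_j}(\theta_j)-\Phi_{\eta_j}(\theta_{j+1})+\|S_j\|_H^2 .
\]
By Lemmas~\ref{lem:cancel} and~\ref{lem:tune}, the expected regret of the epoch is therefore at most
\begin{equation}\label{eq:epoch}
\E\Big[\Phi_{\eta_j}(\theta_j)-\Phi_{\eta_j}(\theta_{j+1})-\ip{S_j}{x^*}+C\eta_jn\tau^2\gamma_j\Big]+\frac{5GD}{j^2}.
\end{equation}

The step-sizes are nonincreasing, and $\theta_{J+1}=-\sum_jS_j$. By Lemma~\ref{lem:pot}(iii), the first three terms inside the expectation sum over $j$ to at most $dAD+D^2/(2\eta_J)$. Since $m_j^2/N\le M$, we have $\gamma_j\le2MU$. Lemma~\ref{lem:sum} then gives $\sum_j\eta_jn\tau^2\gamma_j\le2D(n\tau^2\sum_j\gamma_j)^{1/2}$. By the definition of $\eta_J$ and Jensen's inequality, the expected regret of the copy is at most
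\begin{equation}\label{eq:copy}
C\bigg(dAD+n^2LD^2+D\sqrt{n\tau^2\Big(MU+\E\sum\nolimits_j\gamma_j\Big)}\bigg).
\end{equation}

Let $v_j,w_j$ be the values of $v,w$ in epoch $j$. The finite-difference error in that epoch is at most $G/(2nj^2)$, so
\[
\sum_jv_j\le2V+CG^2,\qquad \sum_jw_j\le2W+CG^2 .
\]
Take $\bar m=\min\{M,\Neff\}$. As $\Gamma_{\bar m}$ is linear, Lemma~\ref{lem:tune} yields
$\E\sum_j\gamma_j\le C(\Gamma_{\bar m}(V,W)+MU)$.
If $\bar m>1$, then $\bar m^3W\le NV$. Hence $\Gamma_{\bar m}(V,W)\le2V/\bar m$ in all cases. Also $\bar m\ge\min\{\Neff,n/(2\tau)\}$, which gives
\[
n\tau^2\,\Gamma_{\bar m}(V,W)\le C\tau^2\Big(\tau+\frac n{\Neff}\Big)V\le C\tau^2\Big(\tau+\frac d{q\Neff}\Big)V .
\]
Finally, $\sqrt{n\tau^2MU}\le4n^3G$ and $dA=1000dn^2G$. The remaining terms of~\eqref{eq:copy} are thus at most $CR_0$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
We hide a small constant vector $\mu$ in all the gradients. The noise will have two equivalent descriptions. In the first, the global noise is independent across time, so the agents cannot profit from predicting it. In the second, each agent has its own slowly varying noise, so a query reveals little about $\mu$. The following lemma measures the information.

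\begin{lemma}\label{lem:info}
Let $\mu\sim\mathcal N(0,s^2I_d)$. Given $\mu$, let $(X_a)$ be independent $\mathcal N(\mu,\varsigma^2I_d)$ vectors. Suppose a randomized procedure adaptively observes at most $P$ numbers of the form $\ip{X_a}{x}$. Then the posterior mean $\hat\mu$ satisfies $\E\|\hat\mu\|^2\le Ps^4/\varsigma^2$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:info}.\end{proof}

We assume first that $W\ge V/N^2$ and treat smaller $W$ at the end.

\medskip\noindent\textbf{Step 1: the instance.} Take an agent $o$ that attains~\eqref{eq:taustar} with $r=\tau_*$. Put $F=\{i:\tau_{oi}\ge\tau_*\}$ and $\nu=|F|/N$. Then $\nu\ge1/2$ and $1-\nu\le W/V$. Set
\[
\ell=\Big\lceil\frac{\tau_*}2\Big\rceil,\quad K=\Big\lceil\frac T\ell\Big\rceil,\quad
k=\Big\lceil\Big(\frac{NV}W\Big)^{1/3}\Big\rceil,\quad
s^2=\frac d{32qTk},\quad \lambda^2=\frac{V\ell}{16dK}.
\]
We have $k\le\min\{N,2\Neff\}$ and $N/k^3\le W/V$. By~\eqref{eq:T}, also $s\le1$ and $T\ge\ell$.

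For $0\le r\le K$ and $0\le j\le\lceil K/k\rceil$, let $\Psi_{rj}=\max\{0,1-|r/k-j|\}$. This matrix performs linear interpolation. Its rows sum to $1$ and its columns sum to at most $k$, so $\Psi\Psi^\top\preceq kI$.

Draw $\mu\sim\mathcal N(0,s^2I_d)$. Given $\mu$, draw independent $X_{i,j}\sim\mathcal N(\mu,\varsigma^2I_d)$ for $i\in F$, where $\varsigma^2=|F|/k$. Independently, draw a centered Gaussian sequence $(\zeta_r)_{r=0}^K$ with covariance $(I-\Psi\Psi^\top/k)\otimes I_d$. Define
\begin{equation}\label{eq:Y}
Y_{i,r}=\sum_j\Psi_{rj}X_{i,j}+\zeta_r\quad(i\in F),\qquad Y_{i,r}=0\quad(i\notin F).
\end{equation}
Extend all sequences indexed by $r$ to real indices by linear interpolation. The objectives are
\[
f_{i,t}(x)=\lambda\ip{Y_{i,t/\ell}}{x}.
\]
If the algorithm is undefined on some inputs that violate the assumptions, let it query $0$ there.

Let $\bar X_j$ be the average of $X_{i,j}$ over $F$. For $i\in F$ we can also write
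\begin{equation}\label{eq:Y2}
Y_{i,r}=\mu+\xi_r+\omega_{i,r},\qquad
\xi_r=\sum_j\Psi_{rj}(\bar X_j-\mu)+\zeta_r,\qquad
\omega_{i,r}=\sum_j\Psi_{rj}(X_{i,j}-\bar X_j).
\end{equation}
The vectors $\bar X_j-\mu$ are independent with covariance $I_d/k$. By the choice of $\zeta$, the vectors $\xi_0,\dots,\xi_K$ are therefore independent standard Gaussians. A Gaussian sample mean is independent of the residuals, so $\mu$, $\xi$ and $\omega$ are mutually independent. The global gradient is $\nu\lambda(\mu+\xi_{t/\ell})$.

\medskip\noindent\textbf{Step 2: the noise cannot be predicted.} Let $x$ be a query of agent $o$ in round $t$. It depends only on the seed and on the functions $f_{i,t'}$ with $i\in F$ and $t'\le t-\tau_*\le t-2\ell+1$. For such $t'$,
\[
\ell\lceil t'/\ell\rceil\le t-\ell<\ell\lfloor t/\ell\rfloor .
\]
By~\eqref{eq:Y2}, $x$ is a function of the seed, $\mu$, $\omega$, and the $\xi_r$ with $r<\lfloor t/\ell\rfloor$. Thus $\E\ip{\xi_{t/\ell}}{x}=0$.

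\medskip\noindent\textbf{Step 3: the signal cannot be learned.} Reveal $\zeta$ and pool all observations. By~\eqref{eq:Y}, a query $x$ of an agent $i\in F$ can be answered from $\zeta$ and two numbers $\ip{X_{i,j}}{x}$ and $\ip{X_{i,j+1}}{x}$. Lemma~\ref{lem:info} applies with $P=2|F|qT$, treating $\zeta$ as part of the randomization. Since $P/\varsigma^2=2qTk$, it gives $\E\|\hat\mu\|^2\le ds^2/16$. Every query $x$ therefore satisfies
\[
\E\ip{\mu}{x}=\E\ip{\hat\mu}{x}\ge-\frac D2\cdot\frac{s\sqrt d}{4}.
\]

\noindent\textbf{Step 4: the best fixed decision.} We have $\sum_t\xi_{t/\ell}=\sum_{r=0}^Ka_r\xi_r$ for deterministic weights with sum $T$. Hence $\sum_t(\mu+\xi_{t/\ell})$ is an isotropic centered Gaussian with variance at least $T^2(s^2+1/(K+1))$ per coordinate. A standard Gaussian vector has expected norm at least $\sqrt{2d/\pi}\ge\frac34\sqrt d$, by comparison with its $\ell_1$ norm. Together with Steps 2 and 3, this gives
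\begin{equation}\label{eq:Lambda}
\E\,\Reg_o(T)\ge\frac{\nu\lambda DT\sqrt d}{2}\bigg(\frac34\sqrt{s^2+\frac1{K+1}}-\frac s4\bigg)
\ge\Lambda:=\frac{\lambda DT\sqrt d}{8}\sqrt{s^2+\frac1{K+1}} .
\end{equation}
Using $K\le2T/\ell$ and $K+1\le3T/\ell$, we obtain
\[
\Lambda\ge\frac D8\sqrt{\frac{V\ell^2}{32}\Big(\frac d{32qk}+\frac\ell3\Big)},
\]
which has the required order.

\medskip\noindent\textbf{Step 5: the assumptions hold with high probability.} Write $\Delta\xi_r=\xi_r-\xi_{r-1}$, and similarly for $\omega$. Since $\sum_{i\in F}\omega_{i,r}=0$,
\[
V_T\le\frac V{16dK}\sum_{r=1}^K\|\Delta\xi_r\|^2,\qquad
W_T\le\frac V{16dK}\sum_{r=1}^K\Big((1-\nu)\|\Delta\xi_r\|^2+\frac1N\sum_{i\in F}\|\Delta\omega_{i,r}\|^2\Big).
\]
Each sum is the squared norm of a centered Gaussian vector. For the first, the covariance has trace $2dK$ and norm at most $4$.

For the second, $\Delta\omega$ is obtained from $X-\mu$ by centering over $i$, differencing in $j$, dividing by $k$, and repeating each entry at most $k$ times. Each coordinate of $\Delta\omega_{i,r}$ thus has variance at most $2\varsigma^2/k^2\le2W/V$. The covariance of $N^{-1/2}\Delta\omega$ has norm at most
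\[
\frac{4\varsigma^2}{kN}\le\frac4{k^2}\le\frac{4N}{k^3}\le\frac{4W}V .
\]
As $\xi$ and $\omega$ are independent, the second covariance has trace at most $4dKW/V$ and norm at most $4W/V$. By Lemma~\ref{lem:gauss}, each of the events $V_T>V$ and $W_T>W$ has probability at most $e^{-dK/2}\le e^{-T/(2\tau)}$.

Each local gradient is distributed as $\mathcal N(0,\sigma^2I_d)$ with $\sigma^2\le3N\lambda^2$, so $4d\sigma^2\le N\tau^2V/T$. Lemma~\ref{lem:gauss} and~\eqref{eq:T} now show that the assumptions fail with probability at most
\[
2e^{-T/(2\tau)}+2NTe^{-TG^2/(N\tau^2V)}\le\frac1{1024T}.
\]
We have $|\Reg_o(T)|\le D\sum_t\|\nabla f_t\|$, and the right side has $L^2$ norm at most $\lambda DT\sqrt{2d}$. By Cauchy--Schwarz and $K+1\le2T$, the failure event contributes at most $\Lambda/2$ to~\eqref{eq:Lambda}. Some admissible sequence of objectives therefore has expected regret at least $\Lambda/2$.

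\medskip\noindent\textbf{The case $W<V/N^2$.} Here $\Neff=N$ and $\tau_*=1$. Take $F=[N]$, $\ell=1$ and $k=N$, and define $s$ and $\lambda$ as before. Give every agent $Y_{i,r}=\mu+\xi_r$, with independent standard Gaussian $\xi_r$. Then $W_T=0$. In Step 3, apply Lemma~\ref{lem:info} to the vectors $\mu+\xi_r$, with $\varsigma=1$ and $P=NqT\le2qTk$. The other steps are unchanged. \qed

\section{Conclusion}
For time-varying objectives, the trade-off between sampling cost and regret cannot be removed, and $N$ agents improve it by a factor of order $N^{1/3}$. More precisely, the gain depends on how fast the differences between agents change relative to the global objective.

The results have several limits. They require a convex global objective and a sequence that does not react to the queries. They determine the leading term, and we have not optimized the additive term $R_0$, which is cubic in $d$ for two-point feedback. The refined bounds can differ in their dependence on the diameter when $W<V/2$. Finally, the algorithm evaluates $d$-dimensional integrals, and we have not studied its computational cost or tested it numerically.

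\appendix
\section{Auxiliary Lemmas}

\begin{lemma}[\cite{hoeffding}]\label{lem:perm}
Let $N\ge2$, let $E\in\R^{N\times N}$, and let $\pi$ be a uniform permutation of $[N]$. Then $\sum_iE_{i\pi(i)}$ has mean $\frac1N\sum_{i,j}E_{ij}$ and variance $\frac1{N-1}\|\Pi E\Pi\|_F^2$, where $\Pi=I-\mathbf 1\mathbf 1^\top/N$. In particular, the variance is at most $2\sum_i\max_j(E_{ij}-a_i)^2$ for any numbers $a_i$.
\end{lemma}
The last assertion holds because subtracting a constant from each row leaves $\Pi E\Pi$ unchanged.

\begin{lemma}\label{lem:gauss}
If $Y\sim\mathcal N(0,\Sigma)$ and $x>0$, then $\Pr(\|Y\|>\sqrt{\operatorname{tr}\Sigma}+x)\le e^{-x^2/(2\|\Sigma\|)}$. If $\Sigma=\sigma^2I_d$, then also $\Pr(\|Y\|>x)\le2e^{-x^2/(4d\sigma^2)}$.
\end{lemma}
The first bound is Gaussian concentration~\cite[Theorem 5.6]{blm}. The second follows from Markov's inequality and $\E e^{\|Y\|^2/(4d\sigma^2)}=(1-\frac1{2d})^{-d/2}\le2$.

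\begin{lemma}\label{lem:sum}
Let $X>0$, $0\le x_j\le X$, and $X_j=X+\sum_{j'<j}x_{j'}$. For $0<a<1$,
\[
\sum_{j\le J}x_jX_j^{-a}\le\frac1{1-a}\Big(\sum_{j\le J}x_j\Big)^{1-a}\le\frac{X_J^{1-a}}{1-a}.
\]
\end{lemma}
This follows from $X_j\ge\sum_{j'\le j}x_{j'}$ by comparison with $\int x^{-a}\,dx$.

\section{Proof of Lemma~\ref{lem:pot}}\label{app:pot}
Let $\phi(\theta)=\max_{x\in\X}\{\ip{\theta}{x}-\|x\|^2/(2\eta)\}$. This function is convex, and $\nabla\phi(\theta)$ is the projection of $\eta\theta$ onto $\X$. Its gradient is thus $\eta$-Lipschitz, so $0\preceq\nabla^2\phi\preceq\eta I$ almost everywhere. Writing $p$ for the density of $Z$, we have
\begin{equation}\label{eq:conv}
y=\int\nabla\phi(x)\,p(x-\theta)\,dx,\qquad H=\int\nabla^2\phi(x)\,p(x-\theta)\,dx .
\end{equation}
Both integrals are continuous in $\theta$. The first is the mean of a distribution on $\X$ that gives positive mass to the interior, so it is an interior point. This proves (i).

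Differentiating the first integral through $p$ gives
\[
y-Hz=\int\nabla\phi(x)\,\big[p(x-\theta)+\ip{\nabla p(x-\theta)}{z}\big]\,dx .
\]
We have $\|\nabla p\|=p/A$ almost everywhere and $\int\nabla p=0$. For $\|z\|\le A$ the bracket is therefore a probability density, so $y-Hz\in\X$. Next, $p(x+sz)\le e^sp(x)$ for $s\in[0,1]$. By~\eqref{eq:conv}, $\nabla^2\Phi_\eta(\theta-sz)\preceq e^sH$. Taylor's formula and $\int_0^1(1-s)e^s\,ds=e-2<1$ complete (ii).

Monotonicity in $\eta$ is immediate from the definition. The norm $\|Z\|$ has a gamma distribution with mean $dA$, so $\Phi_\eta(0)\le dAD$. The lower bound in (iii) follows by fixing $x$ in the maximum and using $\E Z=0$. \qed

\section{Proof of Lemma~\ref{lem:S}}\label{app:S}
The triangle inequality gives $\|S\|\le6n^2G\le A$. Each round $t(c+R+\tau\sigma_i)$ is uniform on $[3n]$, which gives the mean of $S$.

Every team has at most $2N/m$ members. Since $\tau m\le n$, distinct teams occupy positions at cyclic distance at least $\tau$. It follows that
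\begin{equation}\label{eq:alpha}
0\le\alpha_t\le\frac\beta2,\quad \E\alpha_t=1,\quad \sum_t\alpha_t=3n,
\qquad\text{and so}\qquad 0\le Q_{st}\le\frac\beta2,\quad\sum_sQ_{st}=3n .
\end{equation}

Fix a basis vector $e_l$ in block $c$. Since $c+R$ is uniform, we may relabel it as $R$. Put $a_t=\ip{\bar g_t}{e_l}$ and $b_i(t)=\ip{b_{i,t}}{e_l}$. Then
\[
\ip{S}{e_l}=\sum_t\alpha_ta_t+Y,\qquad Y=\frac{3n}N\sum_ib_i\big(t(R+\tau\sigma_i)\big).
\]
The team sizes are deterministic, so $\alpha$ does not depend on $\pi$. Because $\sum_ib_i(t)=0$, the mean of $Y$ over $\pi$ is zero. The two summands are therefore orthogonal in $L^2$.

\medskip\noindent\emph{The global part.} Two occupied frames of the same parity are at least $2\tau$ frames apart. Their sweep rounds are thus at least $6\tau-2$ rounds apart. Each window $\{s:|s-t|<\tau\}$ consequently contains at most two rounds with $\alpha_s>0$. Hence
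\[
\sum_{|s-t|<\tau}\alpha_s\alpha_ta_sa_t\le2\sum_t\alpha_t^2a_t^2\le\beta\sum_t\alpha_ta_t^2 .
\]
Taking expectations and adding the remaining pairs gives
\begin{equation}\label{eq:global}
\E\Big(\sum_t\alpha_ta_t\Big)^2\le\beta\sum_ta_t^2+2\sum_{s\le t-\tau}Q_{st}a_sa_t .
\end{equation}

\noindent\emph{The disagreement.} If $m=1$, then $Y=0$. Otherwise $N\ge2$. Condition on the roles, and put $\delta_i(r)=b_i(t(r+1))-b_i(t(r))$ for $r\in\mathbb Z_n$. Apply Lemma~\ref{lem:perm} with row constants $b_i(t(R))$, and then Cauchy--Schwarz:
\[
\E_\pi Y^2\le\frac{18n^2}{N^2}\sum_i\tau m\sum_{r=0}^{\tau m-1}\delta_i(R+r)^2 .
\]
The closed walk $r\mapsto t(r)$ moves forward in time to the last frame and then backward to the first, in jumps of at most $8$ rounds. It crosses each unit time step at most twice. Therefore $\sum_r\delta_i(r)^2\le16\sum_{t\ge2}(b_i(t)-b_i(t-1))^2$. Averaging over $R$ yields
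\begin{equation}\label{eq:dis}
\E Y^2\le\frac{288\,n\tau^2m^2}{N^2}\sum_i\sum_{t\ge2}\big(b_i(t)-b_i(t-1)\big)^2 .
\end{equation}
Multiply~\eqref{eq:global} and~\eqref{eq:dis} by the eigenvalue of $H$ belonging to $e_l$, which lies in $[0,\eta]$, and sum over $l$. \qed

\section{Proof of Lemma~\ref{lem:cancel}}\label{app:cancel}
We have $12\le\beta\le12n$. By~\eqref{eq:alpha}, the entries of $B$ lie in $[0,5\beta]$, and its row and column sums are at most $6n+4\beta\le54n$. Thus $\|z_t\|\le9n\cdot54n\cdot2G\le A$. The weights in~\eqref{eq:z} give
\begin{equation}\label{eq:Ez}
\E z_t=\sum_sB_{ts}\bar g_s .
\end{equation}

Fix $e_l$ in block $c$, and put $a_t=\ip{\bar g_t}{e_l}$. Given the roles, the indicators $\ind{c_r=c}$ are independent with mean $1/n$. We bound the squared conditional mean and the conditional variance separately:
\[
\E\ip{z_t}{e_l}^2\le81\Big(\sum_sB_{ts}|a_s|\Big)^2+81n\sum_sB_{ts}^2a_s^2
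\le81(54n+5\beta n)\sum_sB_{ts}a_s^2 .
\]
The sum of these bounds over $t$ is at most $42000\,\beta n^2\sum_sa_s^2$. Since $H^2\preceq\eta H$ and $\eta\le1/(21000Ln^2)$, we get
\begin{equation}\label{eq:curv}
\frac L2\,\E\sum_t\|Hz_t\|^2\le\beta\sum_t\|\bar g_t\|_H^2 .
\end{equation}

Because $3n\ge2\tau$, every round belongs to a pair $(t-\tau,t)$ inside the epoch. Hence
\begin{align}
\sum_t\|\bar g_t\|_H^2&\le\sum_{t>\tau}\big(\|\bar g_t\|_H^2+\|\bar g_{t-\tau}\|_H^2\big)
=\sum_{t>\tau}\big(2\ip{\bar g_t}{\bar g_{t-\tau}}_H+\|\bar g_t-\bar g_{t-\tau}\|_H^2\big)\notag\\
&\le2\sum_{t>\tau}\ip{\bar g_t}{\bar g_{t-\tau}}_H+\eta\tau^2v .\label{eq:lag}
\end{align}
Add~\eqref{eq:curv} to the bound of Lemma~\ref{lem:S}, and apply~\eqref{eq:lag} to the resulting term $2\beta\sum_t\|\bar g_t\|_H^2$. By the definition of $B$,
\[
\E\Big[\|S\|_H^2+\frac L2\sum_t\|Hz_t\|^2\Big]\le\sum_{t,s}B_{ts}\ip{\bar g_t}{\bar g_s}_H
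+24\,\eta n\tau^2\frac vm+288\,\ind{m>1}\,\eta n\tau^2\frac{m^2w}N .
\]
By~\eqref{eq:Ez}, the first term on the right equals $\E\sum_t\ip{\bar g_t}{Hz_t}$. \qed

\section{Proof of Lemma~\ref{lem:tune}}\label{app:tune}
A difference of two vectors $g_{i,t}$ has norm at most $4G$. Averaging or centering over agents cannot increase the mean squared norm. Thus $\hat v,\hat w\le16n^3G^2=U$.

Let $\Sigma_r$ be the sum of $\|\bar g_t-\bar g_s\|^2$ over the nine pairs with $s$ in frame $r$ and $t$ in frame $r+1$. Then $\E\hat v=\frac19\sum_{r<n}\Sigma_r$. These two frames contain five consecutive increments. By Cauchy--Schwarz, each pair contributes at most five times the sum of their squared norms. Each increment belongs to at most two pairs of adjacent frames, so $\E\hat v\le10v$. Conversely, each of the five increments is one of the nine differences or a difference of two of them. Its squared norm is at most $2\Sigma_r$, so $v\le10\sum_r\Sigma_r=90\,\E\hat v$. The same argument applies to each $b_i$, and hence to $\hat w$.

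For the last claim, write $\hat V=\hat V_{J+1}$, $\hat W=\hat W_{J+1}$, and
$\Xi=\min\{\hat V,\ \hat V^{2/3}(\hat W/N)^{1/3}\}$.
The rule for $m_j$ gives both $1/m_j\le1$ and $1/m_j\le2/M+2(\hat W/(N\hat V_j))^{1/3}$. Lemma~\ref{lem:sum} with $a=1/3$ then yields
\[
\sum_{j\le J}\frac{\hat v_j}{m_j}\le\frac{2\hat V}M+3\,\Xi .
\]
If some $m_j$ with $j\le J$ exceeds $1$, let $j^*$ be the last such index. Then $\hat W_{j^*}\le\min\{\hat W,N\hat V\}$. Lemma~\ref{lem:sum} with $a=2/3$ gives
\[
\sum_{j\le J}\ind{m_j>1}\frac{m_j^2\hat w_j}N\le\frac{\hat V^{2/3}}{N^{1/3}}\sum_{j\le j^*}\frac{\hat w_j}{\hat W_j^{2/3}}
\le3\hat V^{2/3}\Big(\frac{\hat W_{j^*}}N\Big)^{1/3}\le3\,\Xi .
\]
Finally, $\hat V/M\le\Gamma_{\bar m}(\hat V,\hat W)$ and $\Xi\le\Gamma_{\bar m}(\hat V,\hat W)$. The second inequality is immediate for $\bar m=1$. For $\bar m>1$ it follows from $\Xi\le(\hat V/\bar m)^{2/3}(\bar m^2\hat W/N)^{1/3}$ and the weighted AM--GM inequality. \qed

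\section{Proof of Lemma~\ref{lem:info}}\label{app:info}
Fix the randomization. Project each query direction orthogonally to the earlier directions used on the same $X_a$. Discard the query if the projection is zero, and normalize it otherwise. This does not change the information received.

Given $\mu$ and the past, the noise of $X_a$ in its unobserved subspace is still an isotropic Gaussian. An observation in the new unit direction $x$ therefore has conditional law $\mathcal N(\ip{\mu}{x},\varsigma^2)$. Multiplying these likelihoods shows that the posterior of $\mu$ is Gaussian with precision $s^{-2}I+E$, where $E=\varsigma^{-2}\sum xx^\top$ and $\operatorname{tr}E\le P/\varsigma^2$. Its covariance satisfies $(s^{-2}I+E)^{-1}\succeq s^2I-s^4E$. By the law of total variance,
\[
\E\|\hat\mu\|^2=ds^2-\E\operatorname{tr}\big[(s^{-2}I+E)^{-1}\big]\le Ps^4/\varsigma^2 .
\]
This proves the lemma. \qed

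\end{document}
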